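\documentclass[9pt,shortpaper,twoside,web]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand*{\qed}{\hfill\ensuremath{\square}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ssep}{\mathcal{S}_{\mathrm{sep}}}
\newcommand{\nm}[1]{\Vert #1 \Vert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\allowdisplaybreaks

\begin{document}

\title{On the exact Lipschitz growth conditions for transferring global stability of time-delay systems from the Sobolev norm to the uniform norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov-Krasovskii functionals that involve the derivative of the state give stability estimates in a Sobolev norm of the initial condition. Lhachemi and Shorten proved that global estimates of this kind carry over to the uniform norm if the vector field is globally Lipschitz and the set of admissible parameter signals is forward invariant. We determine how far the first assumption can be relaxed. For every nondecreasing function $L \geq 1$, we consider the class of retarded systems whose Lipschitz constant on the ball of radius $r$ is $O(L(r))$. Exponential stability carries over for the whole class if and only if $L$ is bounded, and uniform asymptotic stability does so if and only if Osgood's condition holds. An exponential estimate in the Sobolev norm still yields uniform asymptotic stability in the uniform norm beyond Osgood's condition. We give the exact integral test for this implication, and a different exact test for delays bounded away from zero. Among powers of the logarithm, the last admissible growth is $\log^2 r$. Whenever one of the three integral tests fails, we construct a planar time-invariant system that has the corresponding stability property in the Sobolev norm, and yet escapes in finite time from a H\"older continuous initial condition with any prescribed exponent less than one.
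\end{abstract}

\section{Introduction}\label{sec: intro}

Many delay-dependent stability criteria rest on Lyapunov-Krasovskii functionals that contain the derivative of the state~\cite{fridman2001,fridman2014,kolmanovskii}. Such a functional is defined on the Sobolev space $W$ of functions with a square integrable derivative, and it bounds the trajectories in terms of the $W$-norm of the initial condition. A retarded differential equation, however, can be started from any continuous function~\cite{hale}, and the past of a control loop may be small in amplitude while oscillating very quickly. It is therefore important to know what a certificate obtained in $W$ says about the other trajectories.

Lhachemi and Shorten~\cite{LS} answered this question by observing that a trajectory enters $W$ after one delay interval. Their local results need only a Lipschitz condition near the origin. Their global results assume a globally Lipschitz vector field, which controls the trajectory during that first interval. Later work showed that some restriction is needed. For time-invariant systems that are Lipschitz on bounded sets, Karafyllis, Pepe, Chaillet and Wang~\cite{KPCW} proved that global asymptotic stability in the uniform norm is uniform exactly when the reachability sets are bounded. They also proved that it is always uniform in $W$ if the system is forward complete. Mancilla-Aguilar and Haimovich~\cite{MH} then found a globally asymptotically stable system with unbounded reachability sets; see also~\cite{CWMB,BCMW}. By~\cite[Thm.~3]{KPCW}, that system is globally uniformly asymptotically stable in $W$, although it is not so in the uniform norm. It has three states and a vector field of cubic growth, and all its trajectories converge to zero.

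These works leave open the range between linear and cubic growth. They also do not tell whether an \emph{exponential} estimate in $W$ gives any additional protection. This note settles both points in terms of the growth $L(r)$ of the Lipschitz constant on the ball of radius $r$. For $L(r) = \log^q(e+r)$ with $q \geq 0$, our results on the class of all such systems read as follows, all stability properties being global.
\begin{itemize}
\item Exponential stability in $W$ implies exponential stability in the uniform norm if and only if $q = 0$.
\item Uniform asymptotic stability in $W$ implies uniform asymptotic stability in the uniform norm if and only if $q \leq 1$.
\item Exponential stability in $W$ implies uniform asymptotic stability in the uniform norm if and only if $q \leq 2$.
\end{itemize}
For $1 < q \leq 2$ the growth bound alone allows finite escape, and it is the estimate in $W$ that prevents rough initial conditions from escaping. For $q > 2$, even a functional with quadratic bounds and exponential decay does not guarantee that the trajectories issued from continuous initial conditions exist for all times.

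Two earlier ideas enter our counterexamples. The use of the initial condition as an input over the first delay interval comes from~\cite{MH}. The fact that small additive inputs can destabilize a globally stable ordinary differential equation is due to Sontag and Krichman~\cite{SK} and, in the exponentially stable case, to Teel and Hespanha~\cite{TH}. We build an equation of this type with the least possible Lipschitz growth. A change of variables then turns its input into the derivative of the delayed state, while the system remains of retarded type.

Section~\ref{sec: context} introduces the setting and a first example. Section~\ref{sec: main} states and proves the characterization, and applies it to the Lyapunov-Krasovskii theorem. Section~\ref{sec: conclusion} concludes.

\textbf{Notation} The Euclidean norm is $\nm{\cdot}$. After a rescaling of time, the maximal delay is $1$. The space $\cC = \cC^0([-1,0];\mathbb{R}^n)$ carries the uniform norm $\nm{\cdot}_\infty$, and $x_t = x(t+\cdot) \in \cC$. The space $W$ consists of the absolutely continuous $\phi \in \cC$ for which $\nm{\phi}_W^2 = \nm{\phi(0)}^2 + \int_{-1}^0 \nm{\dot\phi(\theta)}^2 \diff\theta$ is finite. The comparison classes $\mathcal{K}$, $\mathcal{K}_\infty$, $\mathcal{KL}$ are as in~\cite{khalil}, and $D^+$ is the upper right Dini derivative. We write $\int^\infty$ when only the convergence at infinity matters.

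\section{Context and motivating example}\label{sec: context}

\subsection{Definitions}

As in~\cite{LS}, we study the system
\begin{equation}\label{eq: RDE}
\dot{x}(t) = f(\zeta(t),x_t), \qquad t \geq 0,
\end{equation}
with $x_0 \in \cC$ and $\zeta \in \cH \subset \cC^0(\mathbb{R}_+;A)$, where $A$ is a subset of a Euclidean space. Throughout, $f : A \times \cC \to \mathbb{R}^n$ is continuous, $f(\cdot,0) = 0$, and $\cH$ is \emph{forward invariant}: $\zeta(\cdot + t) \in \cH$ whenever $\zeta \in \cH$ and $t > 0$. Time-invariant systems correspond to a singleton $A$.

\begin{definition}
Let $X$ be $W$ or $\cC$. System (\ref{eq: RDE}) is \emph{$X$-GUAS} (globally uniformly asymptotically stable) if, for some $\beta \in \mathcal{KL}$, every trajectory with $x_0 \in X$ and $\zeta \in \cH$ exists on $\mathbb{R}_+$ and satisfies $\nm{x(t)} \leq \beta(\nm{x_0}_X,t)$. It is \emph{$X$-GES} (globally exponentially stable) if one can take $\beta(r,t) = C_0 e^{-\kappa t} r$ with $C_0, \kappa > 0$.
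\end{definition}

\begin{definition}
Let $L : \mathbb{R}_+ \to [1,+\infty)$ be nondecreasing. The class $\cS(L)$ consists of the systems (\ref{eq: RDE}), of any dimension, for which there is $c \geq 1$ such that
\begin{equation}\label{eq: Lip}
\nm{f(\xi,\phi) - f(\xi,\psi)} \leq c L(r) \nm{\phi - \psi}_\infty
\end{equation}
whenever $\xi \in A$ and $\nm{\phi}_\infty, \nm{\psi}_\infty \leq r$. Such a system belongs to $\Ssep(L)$ if its delays are separated from zero, that is, if for some $h_m \in (0,1]$ the vector $f(\xi,\phi)$ depends on $\phi$ only through its values on $[-1,-h_m] \cup \{0\}$.
\end{definition}

The separation condition covers finitely many constant delays, as well as time-varying delays with a positive lower bound. Under (\ref{eq: Lip}), maximal solutions are unique, and they are unbounded if their interval of existence is finite~\cite[Chap.~2]{hale}. Our starting point is the global part of~\cite[Thm.~3.2]{LS}.

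\begin{theorem}[Lhachemi and Shorten]\label{thm: LS}
If $L$ is bounded, a system in $\cS(L)$ is $W$-GUAS if and only if it is $\cC$-GUAS, and it is $W$-GES if and only if it is $\cC$-GES.
\end{theorem}

\subsection{Motivating example}

The exponential part of Theorem~\ref{thm: LS} fails for every unbounded $L$, however slowly it grows. In the following scalar system, the state can climb only while its past oscillates.

\begin{example}\label{ex: scalar}
Let $L$ be unbounded. For $i \geq 3$, choose $M_i \geq 1$ with $L(M_i) \geq i$ and $M_{i+1} \geq (i+1)M_i$. Let $g_i(a,u)$ be the positive part of
\begin{equation*}
\min\left\{ a-1 ,\; i+1-a ,\; \tfrac12 - \vert u + 2 + \cos \pi a \vert \right\},
\end{equation*}
and consider
\begin{equation}\label{eq: scalar}
\dot{x}(t) = -x(t) + \sum_{i \geq 3} 6 i M_i \, g_i\!\left( \frac{x(t)}{M_i} , \frac{x(t-1)}{M_i} \right).
\end{equation}
The $i$-th term is $6(1+\pi)i$-Lipschitz. It vanishes unless $x(t-1) < 0$ and $x(t) \in I_i = (M_i,(i+1)M_i)$. The intervals $I_i$ are disjoint, and only those with $i \leq L(r)$ can meet $[-r,r]$. Hence (\ref{eq: scalar}) belongs to $\Ssep(L)$.

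\emph{The system is $W$-GES.} If $x(0) \leq 0$, then $x(t) = e^{-t}x(0)$. If $x(0) > 0$, then $x$ stays positive, so that $\dot{x} = -x$ for $t \geq 1$. Since $\dot{x} < 0$ outside the intervals $I_i$, the state can exceed $x(0)$ only if $x(0)$ lies in some $I_i$, and it then stays below $(i+1)M_i$. Suppose that it reaches exactly $N$ levels $jM_i > x(0)$ with $j$ an integer. At the first time $t_j \leq 1$ at which it reaches $jM_i$, we have $\dot{x}(t_j) \geq 0$, which forces
\begin{equation*}
\left\vert x_0(t_j-1)/M_i + 2 + (-1)^j \right\vert < 1/2 .
\end{equation*}
Thus $x_0$ varies by at least $M_i$ between two consecutive levels, and $(N-1)M_i \leq \int_{-1}^0 \vert \dot{x}_0 \vert \diff\theta \leq \nm{x_0}_W$. As $M_i < x(0)$, we get $x(t) \leq x(0) + (N+1)M_i \leq 4\nm{x_0}_W$. In all cases, $\vert x(t) \vert \leq 4 e^{1-t} \nm{x_0}_W$.

\emph{The system is not $\cC$-GES.} The solution of $\dot{a} = -a + 3i$, $a(0) = 2$, reaches $i$ at a time $t^* < 1/2$. Choose $x_0 \in \cC$ with $\nm{x_0}_\infty \leq 3M_i$, $x_0(0) = 2M_i$, and $x_0(t-1) = -M_i(2+\cos \pi a(t))$ for $t \in [0,t^*]$. Then $x = M_i a$ on $[0,t^*]$, so $x(t^*) \geq (i/3)\nm{x_0}_\infty$, where $i$ is arbitrary.
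\end{example}

Once $L$ is unbounded, the question is therefore whether uniform asymptotic stability in $\cC$ can still be obtained.

\section{Main results}\label{sec: main}

\subsection{Necessary and sufficient conditions for the transfer of global stability properties}

Consider the following three conditions, each of which implies the next:
\begin{align}
\int^\infty \frac{\diff r}{r L(r)} & = +\infty , \label{eq: test1} \\
\int^\infty \frac{\log r}{\log\log r} \, \frac{\diff r}{r L(r)} & = +\infty , \label{eq: test2} \\
\int^\infty \log r \, \frac{\diff r}{r L(r)} & = +\infty . \label{eq: test3}
\end{align}
The first is Osgood's condition for the growth rate $rL(r)$.

\begin{theorem}\label{thm: main}
Let $L : \mathbb{R}_+ \to [1,+\infty)$ be nondecreasing.
\begin{itemize}
\item[(i)] Every $W$-GES system in $\cS(L)$ is $\cC$-GES if and only if $L$ is bounded.
\item[(ii)] Every $W$-GUAS system in $\cS(L)$ is $\cC$-GUAS if and only if (\ref{eq: test1}) holds.
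\item[(iii)] Every $W$-GES system in $\cS(L)$ is $\cC$-GUAS if and only if (\ref{eq: test2}) holds.
\item[(iv)] Every $W$-GES system in $\Ssep(L)$ is $\cC$-GUAS if and only if (\ref{eq: test3}) holds.
\end{itemize}
Items (i) and (ii) remain true with $\Ssep(L)$ in place of $\cS(L)$.
\end{theorem}

\textbf{Proof.}
Item (i) follows from Theorem~\ref{thm: LS} and Example~\ref{ex: scalar}. For the other items, sufficiency is Proposition~\ref{prop: positive} below and necessity is Theorem~\ref{thm: counter}. The counterexamples for (i) and (ii) belong to $\Ssep(L)$.
\qed

\begin{remark}
Items (iii) and (iv) have different thresholds. If $L(r) = \log^2 r \, \log\log r$ for large $r$, then (\ref{eq: test3}) holds and (\ref{eq: test2}) fails.
\end{remark}

We begin with sufficiency. Case (a) below combines the argument of~\cite{LS} with the classical non-explosion estimate~\cite{bihari}. The other two cases use a different observation. Once the state has reached a large size $R$, the rough initial condition is a perturbation of relative size $1/R$ of an element of $W$. This perturbation needs a time of order $\log R / L(R)$ to become significant, and until then the estimate in $W$ limits the growth.

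\begin{proposition}\label{prop: positive}
A $W$-GUAS system in $\cS(L)$ is $\cC$-GUAS in each of the following cases:
\begin{itemize}
\item[(a)] (\ref{eq: test1}) holds;
\item[(b)] (\ref{eq: test2}) holds, and there is $C_0 \geq 1$ such that
\begin{equation}\label{eq: linear}
\nm{x(t)} \leq C_0 \nm{x_0}_W \quad \text{for all } t \geq 0,\; x_0 \in W,\; \zeta \in \cH ;
\end{equation}
\item[(c)] (\ref{eq: test3}) and (\ref{eq: linear}) hold, and the system belongs to $\Ssep(L)$.
\end{itemize}
\end{proposition}

\textbf{Proof.}
Replacing $L$ by $cL$, we assume that $c = 1$.

\emph{Reduction to a bound in finite time} (compare~\cite{LS} and~\cite[Thm.~1]{KPCW}). Suppose that there are $T > 0$ and a nondecreasing function $M$ such that every trajectory is bounded by $M(\nm{x_0}_\infty)$ on the part of $[-1,T]$ where it exists. Then all trajectories exist on $[0,T]$. By forward invariance the bound can be iterated, so we may take $T = 1$. With $\ell = L(M(\nm{x_0}_\infty))$, Gr\"onwall's inequality gives $\nm{x_t}_\infty \leq e^{\ell}\nm{x_0}_\infty$ on $[0,1]$, and hence $\nm{x_1}_W \leq (1+\ell)e^{\ell}\nm{x_0}_\infty$. The last quantity is at most $\omega(\nm{x_0}_\infty)$ for some $\omega \in \mathcal{K}_\infty$. Applying the $W$-GUAS estimate $\beta$ from time $1$, we obtain $\cC$-GUAS with the $\mathcal{KL}$ function $e^{1-t}\omega(r) + \beta(\omega(r),\max\{t-1,0\})$.

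To find $M$, fix $\rho \geq e^3$ and a trajectory with $\nm{x_0}_\infty \leq \rho$. We shall define levels $2\rho = R_0 < R_1 < \cdots$ and numbers $d_j \geq 0$ with $\sum_j d_j = +\infty$, all independent of the trajectory, with the following property. If $t_j$ denotes the first time at which $\nm{x(t)} = R_j$, then
\begin{equation}\label{eq: crossing}
t_{j+1} \leq T \quad \Rightarrow \quad t_{j+1} - t_j \geq d_j .
\end{equation}
This suffices, because $R_N$ is not reached on $[0,T]$ if $\sum_{j<N} d_j > T$. We write $L_j = L(R_j)$ and $s_j = \log R_j$.

\emph{Case (a).} Take $T = 1$ and $R_{j+1} = 2R_j$. Up to time $t_{j+1}$ we have $\nm{\dot{x}} \leq R_{j+1}L_{j+1}$, so (\ref{eq: crossing}) holds with $d_j = 1/(2L_{j+1})$. The series diverges by (\ref{eq: test1}) and the monotonicity of $L$.

\emph{Case (b).} Take $T = 1$ and $R_{j+1} = 4C_0R_jL_j$. The function $\psi(\theta) = x(\max\{t_j+\theta,0\})$ belongs to $W$ and satisfies
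\begin{equation*}
\nm{\psi - x_{t_j}}_\infty \leq R_0 , \qquad \nm{\psi}_W \leq 2R_jL_j .
\end{equation*}
Let $\tilde{x}$ solve (\ref{eq: RDE}) for $t \geq t_j$, with the same $\zeta$ and with $\tilde{x}_{t_j} = \psi$. By forward invariance and (\ref{eq: linear}), $\nm{\tilde{x}(t)} \leq R_{j+1}/2$. Both trajectories thus stay in the ball of radius $R_{j+1}$ up to time $t_{j+1}$, and Gr\"onwall's inequality yields
\begin{equation}\label{eq: compare}
\frac{R_{j+1}}{2} \leq \nm{x(t_{j+1}) - \tilde{x}(t_{j+1})} \leq R_0 \, e^{L_{j+1}(t_{j+1}-t_j)} .
\end{equation}
So (\ref{eq: crossing}) holds with $d_j = (s_{j+1} - \log(2R_0))/L_{j+1}$, and it remains to show that $\sum_j s_j/L_j = +\infty$. Put $\Delta_j = s_{j+1} - s_j = \log(4C_0L_j)$. The contribution of $[R_j,R_{j+1}]$ to the integral (\ref{eq: test2}) is at most
\begin{equation*}
\frac{(s_j + \Delta_j)\Delta_j}{L_j \log s_j} .
\end{equation*}
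If $L_j \leq s_j^4$, then $\Delta_j = O(\log s_j)$ and this is $O(s_j/L_j)$. Otherwise $s_j$ and $\Delta_j$ are both $O(L_j^{1/4})$, and it is $O(L_j^{-1/2}) = O(s_j^{-2})$. Since $s_j \geq j+1$, the terms of the second kind have a finite sum. Hence (\ref{eq: test2}) forces $\sum_j s_j/L_j = +\infty$.

\emph{Case (c).} Take $T = h_m/2$ and $R_{j+1} = 2C_0\sqrt{1+1/T}\,R_j$. Let $\psi$ vanish on $[-1,-T]$ and be affine on $[-T,0]$ with $\psi(0) = x(t_j)$. Then $\nm{\psi}_W = \sqrt{1+1/T}\,R_j$, and the corresponding trajectory $\tilde{x}$ is again bounded by $R_{j+1}/2$.

The supremum defining $\nm{\phi-\psi}_\infty$ in (\ref{eq: Lip}) can now be restricted to $[-1,-h_m] \cup \{0\}$, as one sees by replacing both arguments of $f$ by their affine interpolants on $[-h_m,0]$. For $t_j \leq t \leq t_{j+1} \leq T$ and $\theta \in [-1,-h_m]$ we have $t + \theta \leq -T$, so $\nm{x(t+\theta)} \leq \rho$ and $\tilde{x}(t+\theta) = 0$. Therefore
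\begin{equation*}
\nm{\dot{x}(t) - \dot{\tilde{x}}(t)} \leq L_{j+1} \left( \nm{x(t) - \tilde{x}(t)} + \rho \right) .
\end{equation*}
As $x(t_j) = \tilde{x}(t_j)$, we obtain (\ref{eq: compare}) and the same expression for $d_j$. This time $(s_j)$ is an arithmetic progression, so (\ref{eq: test3}) gives $\sum_j s_j/L_j = +\infty$.
\qed

\subsection{Finite escape beyond the thresholds}

\begin{theorem}\label{thm: counter}
Let $L : \mathbb{R}_+ \to [1,+\infty)$ be nondecreasing and let $\alpha \in (0,1)$. In each of the following cases there is a planar time-invariant system in $\cS(L)$ that has the stated property, and for which some $\alpha$-H\"older initial condition produces a finite escape time.
\begin{itemize}
\item[(a)] If (\ref{eq: test1}) fails, the system has the form $\dot{x}(t) = F(x(t),x(t-1))$ and is $W$-GUAS.
\item[(b)] If (\ref{eq: test2}) fails, the system is $W$-GES.
\item[(c)] If (\ref{eq: test3}) fails, the system has the form $\dot{x}(t) = F(x(t),x(t-1))$ and is $W$-GES. Moreover, there is a continuous $V : W \to \mathbb{R}$ with
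\begin{equation*}
\tfrac{1}{10}\nm{\phi(0)}^2 \leq V(\phi) \leq 2\nm{\phi}_W^2
\end{equation*}
and $D^+V(x_t) \leq -\frac12 V(x_t)$ along all trajectories with $x_0 \in W$.
\end{itemize}
\end{theorem}

\textbf{Proof.}
We treat the three cases together. For $s \geq 3$, let
\begin{equation*}
k(s) = 1 , \qquad k(s) = s/\log s , \qquad k(s) = s
\end{equation*}
in cases (a), (b), (c), respectively. Then $k \geq 1$, $0 \leq k' \leq k/s$, and the hypothesis reads $\int^\infty k(s)/L(e^s) \diff s < +\infty$.

\emph{Step 1: the system.} Fix an integer $m \geq 5$ with $1 - 4/m \geq \alpha$, and set $p = 2m$, $K(s) = 36\,p\,k(s)$,
\begin{equation*}
\Lambda(s) = \int_{s-2}^{s-1} \min\{L(e^\tau),\tau^3\} \diff\tau , \qquad \lambda(s) = \frac{\Lambda(s)}{K(s)} .
\end{equation*}
The function $\Lambda$ is nondecreasing. Its value and its local Lipschitz constant at $s$ are at most $\min\{L(e^s),s^3\}$. Since $1/\Lambda(s) \leq 1/L(e^{s-2}) + (s-2)^{-3}$, we have $\int^\infty \diff s/\lambda(s) < +\infty$. Since $K(s/2) \geq K(s)/2$, we also have $s/(4\lambda(s)) \leq \int_{s/2}^s \diff\tau/\lambda(\tau) \to 0$. We can thus choose $z_* = e^{s_*}$ so large that, for all $s \geq s_*$,
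\begin{equation}\label{eq: large}
\lambda(s) \geq s \geq 48^2 , \qquad K(s) \leq e^s , \qquad \int_{s_*}^\infty \frac{\diff\tau}{\lambda(\tau)} < \frac12 .
\end{equation}

Fix a smooth $\chi : \mathbb{R} \to [0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For $z > z_*$, define
\begin{gather*}
\eta(z) = 1 - \chi(z/z_*) , \qquad \nu(z) = (\cos (z^m) , \sin (z^m))^\top , \\
b(z) = \eta(z) z^{-p-2} \nu(z) ,
\end{gather*}
and let $\eta$ and $b$ vanish for $z \leq z_*$. Because $p = 2m$, the functions $b$, $b'$, $b''$ are $O(z^{-4})$, with a constant independent of $z_*$. Increasing $z_*$, we get
\begin{equation}\label{eq: b}
\nm{b(z)} + \nm{b'(z)} + \nm{b''(z)} \leq z^{-3} , \qquad z \geq z_* .
\end{equation}

Write the state as $x = (y,z)^\top$, and let $\Pi$ be the projection of $\mathbb{R}^2$ onto the closed unit disc. We use the abbreviations
\begin{equation*}
u = \Pi(x(t-1)) , \quad v = y - b(z)^\top u , \quad w = v/z , \quad s = \log z ,
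\end{equation*}
the last two for $z > 0$. In cases (a) and (c), let $\gamma = 1$. In case (b), let $\gamma = \chi(4\mu)$, where, for $z(t) > e$,
\begin{equation}\label{eq: mu}
\mu = \frac{1}{\delta} \int_{-\delta}^0 \min\left\{ 1 , \frac{\vert z(t+\theta) \vert}{z(t)} \right\} \diff\theta , \qquad \delta = s^{-1/2} .
\end{equation}
With $\sigma = \gamma\,\eta(z)\chi(w) \in [0,1]$, the system is
\begin{subequations}\label{eq: sys}
\begin{align}
\dot{z} & = -z + \sigma (1+\lambda(s)) z , \label{eq: sys z} \\
\dot{y} & = -v + \sigma \left[ (1+\lambda(s)) v + \Lambda(s) \left( \vert v \vert + z^{1-p} \right) \right] \nonumber \\
& \phantom{=}\; + b'(z)^\top u \; \dot{z} . \label{eq: sys y}
\end{align}
\end{subequations}
In (\ref{eq: sys y}), $\dot{z}$ stands for the right-hand side of (\ref{eq: sys z}). For $z \leq z_*$, we set $\sigma$ and all terms containing it to zero, so that $\dot{x} = -x$ there. The sign of $z$ is constant along each trajectory for $t \geq 0$. By (\ref{eq: b}),
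\begin{equation}\label{eq: off}
\sigma = 0 \quad \Rightarrow \quad \dot{z} = -z , \quad \vert \dot{y} + y \vert \leq \vert z \vert .
\end{equation}
If $z > 0$ and $u$ is absolutely continuous, then almost everywhere
\begin{subequations}\label{eq: sw}
\begin{align}
\dot{s} & = -1 + \sigma(1+\lambda(s)) , \\
\dot{w} & = \sigma \Lambda(s) \left( \vert w \vert + e^{-ps} \right) - z^{-1} b(z)^\top \dot{u} .
\end{align}
\end{subequations}
These equations explain the design. The variable $z$ grows only in the cone $\vert w \vert < 2$. The small drift $e^{-ps}$, amplified at the rate $\Lambda$, expels the state from this cone, unless it is cancelled by a very large $\dot{u}$.

\emph{Step 2: the system belongs to $\cS(L)$.} Its vector field is $f_0 + zG$, where $f_0 = (-v - z\,b'(z)^\top u , -z)^\top$ and
\begin{equation*}
G = \sigma \begin{bmatrix} (1+\lambda)(w + b'(z)^\top u) + \Lambda \, (\vert w \vert + e^{-ps}) \\ 1 + \lambda \end{bmatrix} .
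\end{equation*}
By (\ref{eq: b}) and $\nm{u} \leq 1$, the map $f_0$ is globally Lipschitz on $\cC$. The map $G$ vanishes outside the closed set where $z \geq z_*$ and $\vert w \vert \leq 2$. At each point of that set, the five quantities $s$, $w$, $\eta(z)$, $b'(z)^\top u$ and $\gamma$, viewed as functions of $x_t \in \cC$, have local Lipschitz constants $O(1/z)$. For $\gamma$ in case (b), this holds because the integrand of (\ref{eq: mu}) has this property, and because the average over $[-\delta,0]$ of a function with values in $[0,1]$ is $1$-Lipschitz in $\log\delta$.

As a function of these five quantities, $G$ has size and local Lipschitz constant $O(L(z))$. The local Lipschitz constant of $zG$ on $\cC$ is therefore $O(L(z))$. Balls being convex, (\ref{eq: Lip}) follows.

We also record a bound on the speed. Let $Q(r) = \min\{r,r^2\}$. For $z > z_*$ we have $\nm{f_0} \leq 2\nm{x}$ and $1 + \lambda \leq \Lambda \leq s^3$, so $\nm{G} \leq 7s^3$ and $\nm{\dot{x}} \leq 9s^3\nm{x} \leq \nm{x}^2$. For $z \leq z_*$ we have $\nm{\dot{x}} = \nm{x}$. Hence
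\begin{equation}\label{eq: speed}
Q(\nm{\dot{x}(t)}) \leq \nm{x(t)}^2 , \qquad t \geq 0 .
\end{equation}

\emph{Step 3: a Lyapunov-Krasovskii functional.} For $w \in \mathbb{R}$ and $s \geq s_*$, define the continuously differentiable functions
\begin{equation*}
J(w,s) = \int_w^\infty \frac{\chi(\tau/2)}{\vert \tau \vert + e^{-ps}} \diff\tau , \qquad \Psi(w,s) = \frac{3J(w,s)}{K(s)} .
\end{equation*}
We have $0 \leq J \leq 2\log(1+4e^{ps}) \leq 3ps$ and $0 \leq \partial_s J \leq 2p$. Since $0 \leq K' \leq K/s$, it follows that
\begin{equation}\label{eq: Psi}
0 \leq \Psi \leq \frac{s}{4k(s)} , \qquad \vert \partial_s \Psi \vert \leq \frac{15p}{K(s)} \leq \frac12 .
\end{equation}
Let $\bar{s} = \log\max\{z,z_*\}$. Put $E = z e^{\Psi(w,\bar{s})}$ if $z > 0$, and $E = \vert z \vert$ otherwise. Then $U = \max\{\vert y \vert/3 , E\}$ is a continuous function of $(x(t),x(t-1))$, and $\nm{x(t)}^2 \leq 10\,U^2$. The functional
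\begin{equation}\label{eq: V}
V(x_t) = U^2 + \frac{1}{40} \int_{-1}^0 e^{\theta} Q(\nm{\dot{x}(t+\theta)}) \diff\theta
\end{equation}
is continuous on $W$ because $Q$ is Lipschitz. By (\ref{eq: Psi}),
\begin{subequations}\label{eq: V bounds}
\begin{align}
\tfrac{1}{10}\nm{x(t)}^2 \leq V(x_t) & \leq e^{\bar{s}/(2k(\bar{s}))} \nm{x_t}_W^2 , \label{eq: V1} \\
V(x_t) & \leq \nm{x_t}_W^2 + e^{\bar{s}/(2k(\bar{s}))} z^2 . \label{eq: V2}
\end{align}
\end{subequations}

Let $x_0 \in W$. Then $u$, $E$ and $U$ are locally absolutely continuous in time, and $\nm{\dot{u}(t)} \leq \nm{\dot{x}(t-1)}$. All the following inequalities hold almost everywhere. For $z > z_*$, we use (\ref{eq: sw}), (\ref{eq: Psi}), $1+\lambda \leq 2\lambda$, and the identity $\sigma\chi(w/2) = \sigma$ to get
\begin{align*}
\frac{\dot{E}}{E}
& = (1+\partial_s\Psi) \left( -1 + \sigma(1+\lambda) \right) - \frac{3\chi(w/2)\,\dot{w}}{K \, (\vert w \vert + e^{-ps})} \\
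& \leq -\frac12 + 3\sigma\lambda - \frac{3\sigma\Lambda}{K} + \frac{3}{K} z^{p-1} \nm{b(z)} \nm{\dot{u}} \\
& \leq -\frac12 + z^{-3}\nm{\dot{u}} .
\end{align*}
As $E \leq z^{5/4}$, this gives $\frac{\diff}{\diff t}E^2 \leq -E^2 + 2z_*^{-1/2}\nm{\dot{u}}$. For $z < z_*$ we have $\dot{E} = -E$, and the value $z_*$ is taken at most once. At times when $U > E$, we have $\vert y \vert > 3\vert z \vert$. Then $\vert v \vert > 2\vert z \vert$, so $\sigma = 0$, and (\ref{eq: off}) gives $\frac{\diff}{\diff t}y^2 \leq -y^2$. Since $\dot{U} = \dot{E}$ almost everywhere on the set where $U = E$, we conclude that
\begin{align*}
\frac{\diff}{\diff t} U^2
& \leq -U^2 + 2z_*^{-1/2} \, \mathbf{1}_{\{z > z_*\}} \nm{\dot{x}(t-1)} \\
& \leq -\frac34 U^2 + \frac{1}{40e} Q(\nm{\dot{x}(t-1)}) .
\end{align*}
The second line uses $r \leq 1 + Q(r)$, $2z_*^{-1/2} \leq 1/(40e)$, and $U \geq 1$ for $z > z_*$. When (\ref{eq: V}) is differentiated, the delayed terms cancel, and (\ref{eq: speed}) yields
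\begin{equation*}
\dot{V} \leq -\frac34 U^2 + \frac{10}{40} U^2 - (V - U^2) \leq -\frac12 V .
\end{equation*}
The map $t \mapsto V(x_t)$ is locally absolutely continuous, so
\begin{equation}\label{eq: decay}
V(x_t) \leq e^{-(t-t')/2} \, V(x_{t'}) , \qquad 0 \leq t' \leq t .
\end{equation}
In particular the trajectory is bounded, hence global, and $D^+V \leq -V/2$ at all times.

\emph{Step 4: stability in $W$.} In case (c), (\ref{eq: V1}) gives $V(\phi) \leq 2\nm{\phi}_W^2$, and the system is $W$-GES. In case (a), it gives $V(\phi) \leq (z_* + \nm{\phi}_W)^{1/2}\nm{\phi}_W^2$, and the system is $W$-GUAS.

In case (b), let $t_0 \in [0,+\infty]$ be the infimum of the times at which $\sigma > 0$. Before $t_0$, (\ref{eq: off}) gives $\nm{x(t)} \leq (1+t)e^{-t}\nm{x(0)}$ and $\nm{\dot{x}} \leq 2\nm{x}$. So there is an absolute constant $C_1$ such that
\begin{equation*}
\nm{x_t}_W \leq C_1 e^{-t/4} \nm{x_0}_W , \qquad 0 \leq t \leq t_0 .
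\end{equation*}
If $t_0$ is finite, then $z \geq z_*$ and $\mu \leq 1/2$ at $t_0$, by continuity. Hence $\vert z(t_0+\theta) \vert \leq z(t_0)/2$ for some $\theta \in [-\delta,0]$. By the Cauchy-Schwarz inequality, $z^2\sqrt{s} = z^2/\delta \leq 4\nm{x_{t_0}}_W^2$ at time $t_0$. Since $e^{s/(2k(s))} = \sqrt{s}$, (\ref{eq: V2}) gives $V(x_{t_0}) \leq 5\nm{x_{t_0}}_W^2$. Together with (\ref{eq: decay}), this proves that
\begin{equation}\label{eq: GES b}
\nm{x(t)} \leq \sqrt{50}\, C_1 e^{-t/4} \nm{x_0}_W , \qquad t \geq 0 .
\end{equation}

\emph{Step 5: the escaping trajectory.} Let $Z$ solve $\dot{Z} = \lambda(\log Z)Z$ with $Z(0) = z_1 = 2z_*$. By (\ref{eq: large}), $Z$ tends to infinity at a time $t_f < 1/2$. For $z \geq z_1$, define
\begin{equation*}
P(z) = -\int_z^\infty K(\log r) \, r^2 \nu(r) \diff r .
\end{equation*}
The integrand is the product of $K(\log r)r^{3-m}/m$, which decreases to zero, and of the derivative of the unit vector $(\sin (r^m) , -\cos (r^m))^\top$. An integration by parts shows that the improper integral converges and that
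\begin{equation}\label{eq: P}
\nm{P(z)} \leq \tfrac{2}{m} K(\log z) z^{3-m} \leq z^{4-m} \leq 1 .
\end{equation}
Let $\tau_1 = 1/\log(8z_1)$, and define $x_0 \in \cC$ as follows. On $[-1,t_f-1)$, it equals $P(Z(\cdot+1))$. On $[t_f-1,-\tau_1]$, it vanishes. On $[-\tau_1,0]$, it is affine with $x_0(0) = (b(z_1)^\top P(z_1) , z_1)^\top$. We claim that the corresponding trajectory is
\begin{equation*}
x(t) = \left( b(Z(t))^\top P(Z(t)) ,\; Z(t) \right)^\top , \qquad 0 \leq t < t_f .
\end{equation*}
Along this curve, $u = P(Z)$ by (\ref{eq: P}), $v = 0$, and $\eta = 1$.

We check that $\gamma = 1$ in case (b) too. Fix $t$, let $s = \log Z(t)$, and consider the times $t' \leq t$ at which $\vert z(t') \vert > z(t)/8$. There are none before $-\tau_1$, by (\ref{eq: P}). There are some in $[-\tau_1,0]$ only if $z(t) < 8z_1$, and then $\tau_1 \leq 1/s$. Those in $[0,t]$ form an interval on which $\log Z$ increases by at most $\log 8$, at a rate at least $s - \log 8 \geq s/2$; its length is thus at most $5/s$. Hence $\mu \leq 1/8 + 6/\sqrt{s} \leq 1/4$, and $\gamma = 1$.

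So $\sigma = 1$ in all three cases, and (\ref{eq: sys z}) holds. Moreover,
\begin{equation*}
\dot{u} = P'(Z)\dot{Z} = K Z^2 \nu(Z) \, \lambda Z = \Lambda Z^3 \nu(Z) .
\end{equation*}
Therefore $\dot{y} - b'(Z)^\top u \, \dot{Z} = b(Z)^\top \dot{u} = \Lambda Z^{1-p}$, which is (\ref{eq: sys y}). This proves the claim, and the trajectory escapes at $t_f$.

It remains to check the regularity of $x_0$. Set $u(t_f) = 0$, let $0 \leq t < t' \leq t_f$, and put $R = (t'-t)^{-1/m}$. On the part of $[t,t']$ where $Z \leq R$, we have $\nm{\dot{u}} \leq Z^4 \leq R^4$, so $u$ varies by at most $R^{4-m}$. On the remaining part, $\nm{u} \leq R^{4-m}$. Thus
\begin{equation*}
\nm{u(t') - u(t)} \leq 3R^{4-m} = 3(t'-t)^{1-4/m} .
\end{equation*}
As $x_0$ is Lipschitz on $[t_f-1,0]$, it is $\alpha$-H\"older on $[-1,0]$.
\qed

\begin{remark}
The results of~\cite[Thms.~3 and~6]{KPCW} on the space $W$ assume forward completeness for $1/2$-H\"older initial conditions, and their authors point out that stability in $W$ only provides it on $W$. Theorem~\ref{thm: counter} shows that this assumption can fail for a $W$-GES system with one constant delay, even if the exponent $1/2$ is raised to any $\alpha < 1$. The exponent $1$ is excluded, since Lipschitz functions belong to $W$.
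\end{remark}

\subsection{Range of validity of the Lyapunov-Krasovskii approach}

We call \emph{$W$-functional} for (\ref{eq: RDE}) a continuous map $V : A \times W \to \mathbb{R}$ for which there are $\omega_1, \omega_2 \in \mathcal{K}_\infty$ and $\omega_3 \in \mathcal{K}$ such that
\begin{gather*}
\omega_1(\nm{\phi(0)}) \leq V(\xi,\phi) \leq \omega_2(\nm{\phi}_W) , \\
D^+ V(\zeta(t),x_t) \leq -\omega_3(\nm{x(t)}) ,
\end{gather*}
for all $(\xi,\phi) \in A \times W$ and along all trajectories with $x_0 \in W$ and $\zeta \in \cH$. It has \emph{quadratic bounds} if $\omega_1$ and $\omega_2$ are multiples of $r^2$. By~\cite[Thm.~3.9]{LS}, a globally Lipschitz system that has a $W$-functional is $\cC$-GUAS. The next result gives the weakest growth conditions under which this conclusion holds.

\begin{corollary}
Let $L : \mathbb{R}_+ \to [1,+\infty)$ be nondecreasing. The existence of a $W$-functional implies $\cC$-GUAS throughout $\cS(L)$ if and only if (\ref{eq: test1}) holds. The existence of a $W$-functional with quadratic bounds implies $\cC$-GUAS throughout $\cS(L)$ if and only if (\ref{eq: test2}) holds, and throughout $\Ssep(L)$ if and only if (\ref{eq: test3}) holds.
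\end{corollary}

\textbf{Proof.}
We first recall Krasovskii's argument, to check that a $W$-functional gives $W$-GUAS for any $L$. The map $t \mapsto x_t$ is continuous in $W$, so the dissipation inequality can be integrated. It gives global existence and
\begin{gather}
\nm{x(t)} \leq \omega_1^{-1}(\omega_2(\nm{x_{t'}}_W)) , \qquad t \geq t' \geq 0 , \label{eq: UGS} \\
\int_0^\infty \omega_3(\nm{x(t)}) \diff t \leq \omega_2(\nm{x_0}_W) . \nonumber
\end{gather}
For $\nm{x_0}_W \leq \rho$, there is thus $M$, depending only on $\rho$, such that $\nm{x_t}_\infty \leq M$ and $\nm{\dot{x}(t)} \leq L(M)\nm{x_t}_\infty$. Let $\varepsilon > 0$. Because the speed is bounded, each interval of length $2$ on which $\nm{x}$ exceeds $\varepsilon$ somewhere contributes a fixed positive amount to the integral. So, before a time that depends only on $\rho$ and $\varepsilon$, there is an interval $[t'-2,t']$ on which $\nm{x} \leq \varepsilon$. Then $\nm{x_{t'}}_W \leq 2L(M)\varepsilon$. By (\ref{eq: UGS}), the origin is uniformly globally stable and uniformly globally attractive, which gives a $\mathcal{KL}$ estimate as in~\cite[Lem.~4.5]{khalil}.

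With quadratic bounds, (\ref{eq: UGS}) also gives (\ref{eq: linear}). The three sufficiency statements now follow from Proposition~\ref{prop: positive}.

For necessity, we use the systems of Theorem~\ref{thm: counter}. The functional (\ref{eq: V}) is a $W$-functional in case (a), and a $W$-functional with quadratic bounds in case (c). In case (b), take $\tilde{V}(x_0) = \sup_{t \geq 0} e^{t/4}\nm{x(t)}^2$. It satisfies $\tilde{V}(x_t) \leq e^{-t/4}\tilde{V}(x_0)$. By (\ref{eq: GES b}), it has quadratic bounds and is a locally uniform limit of suprema over compact time intervals. It is therefore continuous on $W$, by continuous dependence on the initial condition.
\qed

\section{Conclusion}\label{sec: conclusion}

For retarded systems with a forward invariant set of parameter signals, we have found the exact growth of the Lipschitz constant under which global stability in the Sobolev norm always extends to the uniform norm. The global Lipschitz assumption of~\cite{LS} is the optimal growth condition for preserving exponential stability, and it can be relaxed precisely to Osgood's condition for uniform asymptotic stability. An exponential estimate in $W$, or a functional with quadratic bounds, allows one more logarithmic factor when the delays are separated from zero, and slightly less in general. These are worst-case statements over classes defined by growth alone. Stronger conclusions may hold for particular structures of the vector field or of the functional. Since our escaping examples are planar, the thresholds in items (ii)--(iv) of Theorem~\ref{thm: main} remain to be determined for scalar equations.

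\begin{thebibliography}{99}

\bibitem{bihari}
I.~Bihari, ``A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~7, pp.~81--94, 1956.

\bibitem{BCMW}
L.~Brivadis, A.~Chaillet, A.~Mironchenko, and F.~Wirth, ``Forward completeness implies bounded reachable sets for time-delay systems on the state space of essentially bounded measurable functions,'' arXiv:2403.06543, 2024.

\bibitem{CWMB}
A.~Chaillet, F.~Wirth, A.~Mironchenko, and L.~Brivadis, ``For time-invariant delay systems, global asymptotic stability does not imply uniform global attractivity,'' arXiv:2403.00387, 2024.

\bibitem{fridman2001}
E.~Fridman, ``New Lyapunov-Krasovskii functionals for stability of linear retarded and neutral type systems,'' \emph{Systems \& Control Letters}, vol.~43, no.~4, pp.~309--319, 2001.

\bibitem{fridman2014}
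E.~Fridman, \emph{Introduction to Time-Delay Systems: Analysis and Control}. Birkh\"auser, 2014.

\bibitem{hale}
J.~K. Hale and S.~M. Verduyn~Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{KPCW}
I.~Karafyllis, P.~Pepe, A.~Chaillet, and Y.~Wang, ``Is global asymptotic stability necessarily uniform for time-invariant time-delay systems?'' \emph{SIAM J. Control Optim.}, vol.~60, no.~6, pp.~3237--3261, 2022. Theorem numbers refer to arXiv:2202.11298.

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{kolmanovskii}
V.~Kolmanovskii and A.~Myshkis, \emph{Applied Theory of Functional Differential Equations}. Kluwer, 1992.

\bibitem{LS}
H.~Lhachemi and R.~Shorten, ``On the derivation of stability properties for time-delay systems without constraint on the time-derivative of the initial condition,'' arXiv:2012.14665, 2020.

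\bibitem{MH}
J.~L. Mancilla-Aguilar and H.~Haimovich, ``Forward completeness does not imply bounded reachability sets and global asymptotic stability is not necessarily uniform for time-delay systems,'' arXiv:2308.07130, 2023.

\bibitem{SK}
E.~D. Sontag and M.~Krichman, ``An example of a GAS system which can be destabilized by an integrable perturbation,'' \emph{IEEE Trans. Autom. Control}, vol.~48, no.~6, pp.~1046--1049, 2003.

\bibitem{TH}
A.~R. Teel and J.~Hespanha, ``Examples of GES systems that can be driven to infinity by arbitrarily small additive decaying exponentials,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~8, pp.~1407--1410, 2004.

\end{thebibliography}

\end{document}
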